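# Linear formulations for the robust network design problem: lower bounds on the gap to dynamic routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Static routing, affine routing and their refinements replace robust network design with dynamic routing by a smaller linear program. We bound what any such program can guarantee, provided that its constraints do not depend on the link costs. No complexity assumption is needed.

We consider the Γ-model of demand uncertainty, with nominal demands equal to $\nu$ times the peak demands, on an infinite family of complete networks with node set $V$ and a single sink. Every formulation of polynomial size has worst-case gap $\Omega(\min\{1/\nu,\log|V|\})$ to dynamic routing. For undirected networks, static routing attains this bound. For fixed $\nu\in(0,1)$ and $\eta>0$, a gap below $1/\nu-\eta$ requires $2^{|V|^{\Omega(1)}}$ inequalities on a suitable family, directed or undirected, although routing all peak demands on shortest paths gives $1/\nu$. As a by-product, every polynomial-size linear relaxation of the bisection polytope of the complete graph has integrality gap $\Omega(\log|V|)$, for infinitely many sizes.

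**Keywords:** Robust optimization; Network design; Affine routing; Extended formulations; Demand polytope.

## 1 Introduction

Network design asks for link capacities of minimum cost that carry a given set of commodities. When the demand values are uncertain, the capacities have to suffice for every demand vector in an *uncertainty set*. A standard choice is the Γ-model of Bertsimas and Sim [7], in which at most Γ commodities deviate from their nominal values at the same time. The cheapest designs use *dynamic routing*, where the flow is recomputed for every demand vector. Chekuri et al. [12] show that finding them is hard.

For this reason the routing is usually restricted. The *static routing* of Ben-Ameur and Kerivin [4] fixes how each commodity is split among its paths. Ouorou and Vial [24] apply the affine recourse of Ben-Tal et al. [6], which gives *affine routing*. More flexibility is obtained by partitioning the uncertainty set [3], by lifting it to a higher dimension [13], or by interpolating between poles [5]. Once the pieces, liftings or poles are fixed, each approach leads to a linear program whose solutions are feasible for dynamic routing.

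Poss and Raack [25] compare static, affine and dynamic routing. In their experiments with the Γ-model and deviations of 40%, affine routing recovers most of the savings of dynamic routing. They leave the worst-case gaps open, and they note that an exact compact formulation of dynamic routing is impossible unless $\mathcal P=\mathcal{NP}$. This raises the question of whether affine routing, or any other linear program of moderate size, has a better guarantee than static routing.

Two kinds of lower bounds are known for undirected networks. Goyal et al. [18] use an expander joined to a sink to show that static routing can lose a factor $\Omega(\log|V|)$. Our networks have the same shape, but their result concerns static routing only. Al-Najjar et al. [1] exclude constant approximation factors unless $\mathcal P=\mathcal{NP}$, and factors $o(\log|V|/\log\log|V|)$ under the exponential time hypothesis. These results cover all efficient algorithms. However, they are conditional, they do not reach $\log|V|$, and their uncertainty sets encode Boolean formulas.

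Unconditional bounds on the size of linear programs go back to Yannakakis [27], see also Braun et al. [8]. Charikar et al. [11] construct gaps for the Sherali–Adams hierarchy. For sparsest cut, these are at best of order $\log|V|/\log\log|V|$. Chan et al. [10] and Kothari et al. [20] transfer Sherali–Adams gaps for constraint satisfaction to arbitrary linear programs, and Braun et al. [9] derive bounds for cut problems with non-uniform demands. The transfer hides a small hard instance among many unused variables. It does not apply directly here, because the uncertainty set is fixed and every terminal has to be served.

The contribution of this paper is a set of lower bounds for all linear formulations whose constraints are independent of the costs. They hold on infinite families of complete networks.

- In the single-sink Γ-model with nominal-to-peak ratio $\nu$, formulations of polynomial size have gap $\Omega(\min\{1/\nu,\log|V|\})$. On undirected networks, static routing is therefore worst-case optimal among them, up to a constant factor (Corollary 11).
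- For fixed $\nu\in(0,1)$, improving the trivial factor $1/\nu$ by a constant requires size $2^{|V|^{\Omega(1)}}$ (Corollary 12). This includes the directed model of [25], where $1/\nu=1.4$.
- The logarithmic bound also holds for the single-commodity hose model and for minimum bisection (Theorem 13 and Corollary 14).

Section 2 defines formulations and their gaps. Section 3 develops the two new tools: local distributions that avoid the $\log\log|V|$ loss, and a transfer to arbitrary linear programs in which the hard instance uses all nodes. Section 4 derives the gaps.

## 2 Robust network design with linear formulations

We are given a network $G=(V,A)$ and a set $K$ of commodities, each with a source and a destination. The links in $A$ are either all directed or all undirected. The two directions of an undirected link share its capacity. For $S\subseteq V$, let $\delta(S)$ be the set of links on which flow can leave $S$.

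A capacity allocation $x\in\mathbb R^A_+$ *supports* a polytope $\mathcal D\subset\mathbb R^K_+$ if every $d\in\mathcal D$ has a multi-commodity flow within the capacities $x$. Let $X$ be the set of these allocations. For costs $\kappa\in\mathbb R^A_+$, dynamic routing has the value
$$opt_{dyn}(\kappa)=\min\{\kappa^Tx:x\in X\}.$$

A *formulation of size $N$* is a set $P\subseteq X$ that is the projection of a polyhedron described by $N$ inequalities and any number of equations. The coefficients may depend on $G$ and $\mathcal D$ in any way, but not on $\kappa$. We define $\operatorname{gap}(P)$ as the smallest $\alpha$ such that
$$\min\{\kappa^Tx:x\in P\}\le\alpha\cdot opt_{dyn}(\kappa)\qquad\text{for all }\kappa\in\mathbb R^A_+ .$$
A formulation does not have to contain flow variables or to prescribe a routing.

We use the Γ-model with peak demands $1$ and nominal demands $\nu\in[0,1]$:
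$$\mathcal D(\nu,\Gamma):=\Big\{d:\ d^k=\nu+(1-\nu)\sigma^k,\ \ \sigma\in[0,1]^K,\ \ \sum_{k\in K}\sigma^k\le\Gamma\Big\}.$$
Allowing downward deviations as well does not change $X$, since the additional demand vectors are dominated. For this model, static and affine routing give formulations of size $O(|A||K|)$ and $O(|A||K|^2)$, see [25]. The following upper bounds are known.

**Lemma 1.** *For $\mathcal D(\nu,\Gamma)$, static routing has gap at most $1/\nu$. If $G$ is undirected, its gap is also $O(\log|V|)$.*

*Proof.* Routing all peak demands on shortest paths costs $1/\nu$ times the optimum for the nominal demands, and that optimum is at most $opt_{dyn}$. The second bound is attributed to Gupta. It follows from the tree embeddings of [14], see [18]. □

The *nonnegative rank* of a matrix is the smallest number of nonnegative rank-one matrices that sum to it. We need the usual factorization argument [8, 27].

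**Lemma 2.** *Let $P$ be a formulation of size $N$ and finite gap $\alpha$. Consider points $x^i\in X$ and inequalities $x(\delta(S_j))\ge\beta_j$ that are valid for $X$. The matrix with entries $\alpha x^i(\delta(S_j))-\beta_j$ has nonnegative rank at most $N+|A|+1$.*

*Proof.* We have $\alpha x^i\in P+\mathbb R^A_+$, since a separating hyperplane would give costs $\kappa\ge0$ that contradict the definition of $\alpha$. Choose $p^i\in P$ with $p^i\le\alpha x^i$. Let $u^i\in\mathbb R^N_+$ be the slack vector of a point that projects to $p^i$. By Farkas' lemma there are $\lambda^j\in\mathbb R^N_+$ and $\lambda^j_0\ge0$ with $p^i(\delta(S_j))-\beta_j=\lambda_0^j+(\lambda^j)^Tu^i$ for all $i$. Hence
$$\alpha x^i(\delta(S_j))-\beta_j=\lambda^j_0+(\lambda^j)^Tu^i+\sum_{a\in A}(\alpha x^i_a-p^i_a)\,\mathbf 1[a\in\delta(S_j)].\qquad\square$$

## 3 Expanders and linear programs

In this section we construct a family of expanders and show that no small linear program certifies the expansion of all of them.

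### 3.1 A family of expanders

By Lubotzky et al. [22], there is an infinite set $\mathcal N$ of integers with the following property. For every $n\in\mathcal N$ there is a 30-regular graph $H=([n],E)$ with girth at least $\frac12\log_{29}n$ and second smallest Laplacian eigenvalue at least $30-2\sqrt{29}>19$. From now on $n\in\mathcal N$ exceeds a sufficiently large absolute constant. Logarithms without a base are binary.

Let $R:=\lfloor\frac1{100}\log_{30}n\rfloor$. Two distinct nodes of $H$ are *close* if their distance is less than $R$. Every node is close to at most $30^R\le n^{0.01}$ others. The girth exceeds $2R+1$, so every ball of radius $R$ induces a tree.

Let $Q$ be a power of two with $2\le Q\le n^{0.01}$. Put $\Lambda:=\mathbb F_2^{\log Q}$ and $U:=[n]\times\Lambda$. For $b\in\Lambda^E$, let $H_b$ be the 30-regular graph on $U$ with the edges
$$\{(u,c),(v,c+b_{uv})\},\qquad uv\in E,\ c\in\Lambda .$$
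A labeling $z\in\Lambda^n$ *satisfies* the edge $uv$ if $z_u+z_v=b_{uv}$. Let $\operatorname{viol}(z)$ be the number of edges of $H$ that it does not satisfy. Exactly $2\operatorname{viol}(z)$ edges of $H_b$ leave the set $\{(v,z_v):v\in[n]\}$.

**Lemma 3.** *There is $b\in\Lambda^E$ such that every $S\subseteq U$ is left by at least $\frac12\min\{|S|,|U\setminus S|\}$ edges of $H_b$.*

*Proof.* Choose $b$ uniformly at random. Fix a nontrivial character $\chi$ of $\Lambda$ and a vector $g\in\{\pm1\}^n$. The number of edges with $g_u\ne\chi(b_{uv})g_v$ is binomial with parameters $15n$ and $1/2$. It is below $15n/4$ with probability at most $e^{-15n/8}$. As $Q2^ne^{-15n/8}<1$, we can fix $b$ such that this happens for no pair $(\chi,g)$.

The Laplacian of $H_b$ decomposes along the characters of $\Lambda$ into the quadratic forms
$$L_\chi(f)=\sum_{uv\in E}(f_u-\chi(b_{uv})f_v)^2,\qquad f\in\mathbb R^n .$$
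The trivial character gives the Laplacian of $H$. Let $\chi$ be nontrivial, let $m$ be the mean of the values $|f_v|$, and put $g=m\operatorname{sign}(f)$, with $\operatorname{sign}(0)=1$. Applying the eigenvalue bound for $H$ to $|f|$ gives $L_\chi(f)\ge19\|f-g\|^2$. The choice of $b$ gives $L_\chi(g)\ge15\|g\|^2$, and regularity gives $L_\chi(f-g)\le60\|f-g\|^2$. By the triangle inequality for $\sqrt{L_\chi}$,
$$\|f\|\le\|g\|+\|f-g\|\le\sqrt{L_\chi(f)/15}+3\|f-g\|\le\Big(\tfrac1{\sqrt{15}}+\tfrac3{\sqrt{19}}\Big)\sqrt{L_\chi(f)}\le\sqrt{L_\chi(f)} .$$
So the second smallest Laplacian eigenvalue of $H_b$ is at least $1$, and at least $|S||U\setminus S|/|U|$ edges leave $S$. □

We fix such a vector $b$. Let $\Xi$ be the set of pairs $\xi=(\pi,a)$, where $\pi$ is a permutation of $[n]$ and $a\in\Lambda^n$. Let $G_\xi$ be the copy of $H_b$ on $U$ obtained by renaming $(v,c)$ as $(\pi(v),c+a_v)$. For $y\in\Lambda^n$ let $S_y:=\{(v,y_v):v\in[n]\}$. Then
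$$\text{exactly }2\operatorname{viol}(z(\xi,y))\text{ edges of }G_\xi\text{ leave }S_y,\qquad\text{where } z(\xi,y)_v:=y_{\pi(v)}+a_v. \tag{1}$$

### 3.2 Local distributions

By Lemma 3, every labeling violates at least $n/4$ edges. We show that this cannot be detected by looking at few nodes at a time.

A *local system of order $r\ge2$ and error $\epsilon$* consists of probability distributions $\mu_I$ on $\Lambda^I$, one for each $I\subseteq[n]$ with $|I|\le r$, with three properties.

- **(L1)** For $J\subseteq I$, the marginal of $\mu_I$ on $J$ is $\mu_J$.
- **(L2)** If $v\in I$ is close to no node of $I$, then under $\mu_I$ the label $z_v$ is uniform and independent of the other labels.
- **(L3)** Every edge $uv\in E$ is satisfied with probability at least $1-\epsilon$ under $\mu_{\{u,v\}}$.

Our first construction uses truncated powers, the basic multiply monotone functions of Williamson [26]. For $F:\mathbb Z_+\to\mathbb R$, write $\nabla F(i):=F(i)-F(i+1)$.

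**Lemma 4.** *Suppose that $\nabla^iF\ge0$ for $0\le i\le p$. For all finite sets $E_0,\dots,E_p$,*
$$\sum_{B\subseteq[p]}(-1)^{|B|}F\Big(\Big|E_0\cup\bigcup_{i\in B}E_i\Big|\Big)\ge0 .$$

*Proof.* We use induction on $p$, the case $p=0$ being clear. Let $E_p\setminus E_0=\{e_1,\dots,e_m\}$. For every finite $Y\supseteq E_0$,
$$F(|Y|)-F(|Y\cup E_p|)=\sum_{j=1}^m\mathbf 1[e_j\notin Y]\ \nabla F(|Y\cup\{e_1,\dots,e_{j-1}\}|).$$
Pair each $B\subseteq[p-1]$ with $B\cup\{p\}$ and apply this identity. For fixed $j$, the indicator restricts $B$ to the indices $i$ with $e_j\notin E_i$. What remains is a sum of the same form for $\nabla F$, with base set $E_0\cup\{e_1,\dots,e_{j-1}\}$ and at most $p-1$ further sets. It is nonnegative by induction. □

**Proposition 5.** *For every $r\ge2$ there is a local system of order $r$ and error $2r/R$.*

*Proof.* Let $F(i):=\max\{0,1-i/R\}^r$. As a function of a real variable, $F$ has $r-1$ continuous derivatives of alternating sign. Hence $\nabla^iF\ge0$ for $i\le r-1$. For nonempty $C\subseteq[n]$, let $\tau(C)$ be the smallest number of edges in a connected subgraph of $H$ that contains $C$. For $|I|\le r$ and $\emptyset\ne C\subseteq I$, define
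$$m_I(C):=\sum_{B\subseteq I\setminus C}(-1)^{|B|}F(\tau(C\cup B)).$$

We claim that $m_I(C)\ge0$. If $\tau(C)\ge R$, all terms vanish. Otherwise fix $v\in C$ and let $T$ be the tree induced by the ball of radius $R$ around $v$. It contains $C$, and terms with $B\not\subseteq T$ vanish. For $u\in T$, let $E_u$ be the edge set of the path from $v$ to $u$ in $T$. For $B\subseteq T$, the numbers $\tau(C\cup B)$ and $|\bigcup_{u\in C\cup B}E_u|$ are either equal or both at least $R$. The claim therefore follows from Lemma 4, with base set $\bigcup_{u\in C}E_u$.

By Möbius inversion, the weights $m_I$ are characterized by
$$\sum_{C':\,C\subseteq C'\subseteq I}m_I(C')=F(\tau(C)),\qquad\emptyset\ne C\subseteq I .$$
In particular, the sets containing a given node have total weight $1$, and
$$m_J(C)=\sum_{C'\subseteq I:\ C'\cap J=C}m_I(C'),\qquad \emptyset\neq C\subseteq J\subseteq I. \tag{2}$$

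A set $C$ of positive weight is spanned by a unique smallest tree, which has fewer than $R$ edges. Exactly $Q$ labelings of this tree satisfy all its edges. Call their restrictions to $C$ *proper*. A uniform proper labeling of $C$ restricts to a uniform proper labeling of any nonempty subset.

We define $\mu_I$ by sampling in the manner of Kleinberg and Tardos [19]. Draw independent sets $C_1,C_2,\dots\subseteq I$ with probabilities proportional to $m_I$, each with an independent uniform proper labeling. Every node takes its label from the first set that contains it.

By (2), the draws that meet $J$ induce the process defining $\mu_J$, which gives (L1). A node that is close to no node of $I$ is only drawn as a singleton, which gives (L2). For an edge $I=\{u,v\}$, the weights of $\{u,v\}$, $\{u\}$ and $\{v\}$ are $F(1)$, $1-F(1)$ and $1-F(1)$. The edge is satisfied unless the first draw is a singleton. This has probability at most $2(1-F(1))\le2r/R$. □

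Proposition 5 gives nothing once $r$ exceeds $R$. For large $r$ we use the Gaussian construction of Charikar et al. [11]. We include a proof because we need (L2) and arbitrary $b$.

**Proposition 6.** *For every $r\ge2$ there is a local system of order $r$ and error $\log Q\cdot\sqrt{7\ln(rR)/R}$.*

*Proof.* We treat the $\log Q$ coordinates of $\Lambda$ independently, so assume $Q=2$. Put $\theta:=(rR)^{-6/R}$. For close nodes $u,v$, let $\psi_{uv}$ be the product of the signs $(-1)^{b_e}$ along their shortest path, and let $\Sigma_{uv}:=\psi_{uv}\theta^{\operatorname{dist}(u,v)}$. Set $\Sigma_{vv}=\psi_{vv}=1$, and set all other entries of $\Sigma$ to zero.

Fix $I$ with $|I|\le r$. The subgraph formed by $I$ and the shortest paths between its close pairs has at most $r^2R$ nodes. Keep each of its edges independently with probability $\theta$. A path with $R$ edges is determined by its ends. So the probability that some such path is kept is at most $(r^2R)^2\theta^R\le1/(rR)$.

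If no such path is kept, the kept edges form a forest. Two nodes of $I$ are then connected exactly when they are close and their shortest path is kept. In this case let $Y_{uv}:=\psi_{uv}$ for connected $u,v\in I$, and $Y_{uv}:=0$ otherwise. In the other case let $Y:=0$. The matrix $Y$ is positive semidefinite, since each tree contributes the outer product of a sign vector with itself. Each entry of $\mathbb EY$ is within $1/(rR)$ of the corresponding entry of $\Sigma$. Hence $\Sigma+\frac1R\mathrm{Id}$ is positive semidefinite on $I$.

Let $g$ be a centered Gaussian vector on $I$ with this covariance, and define $z$ by $(-1)^{z_v}=\operatorname{sign}(g_v)$. Properties (L1) and (L2) are immediate. With $\rho=\theta/(1+1/R)$, an edge is violated with probability $\frac1\pi\arccos\rho\le\sqrt{1-\rho}$. Finally, $1-\rho\le(6\ln(rR)+1)/R$. □

### 3.3 Relation to linear programs

Fix a local system of even order $r\le n^{0.01}$. For $\gamma\in\Lambda^n$, let $|\gamma|$ be the size of its support $\{v:\gamma_v\ne0\}$, and let $\chi_\gamma(z):=(-1)^{\sum_v\langle\gamma_v,z_v\rangle}$. For $|\gamma|\le r$, let $\hat\mu(\gamma)$ be the expectation of $\chi_\gamma$ in the local system. Define
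$$h(z):=\sum_{|\gamma|\le r}\hat\mu(\gamma)\chi_\gamma(z).$$
The sum has at most $(nQ)^r\le n^{2r}$ terms, so $|h|\le n^{2r}$. If $g$ depends only on the labels in a set $I$ with $|I|\le r$, then (L1) and the orthogonality of characters give
$$\mathbb E_z[h(z)g(z)]=\mathbb E_{\mu_I}[g] \tag{3}$$
for uniform $z$.

The function $h$ may take negative values. We show that $h(z(\xi,y))$ nevertheless has almost nonnegative mass on every product set. The *density* of a set is its measure under the uniform distribution. We first recall a standard consequence of hypercontractivity.

**Lemma 7.** *If $Y\subseteq\Lambda^n$ has density at least $n^{-40r}$, then $\sum_{|\gamma|=s}(\mathbb E_{y\in Y}\chi_\gamma(y))^2\le n^{0.03s}$ for all $s\ge1$.*

*Proof.* For $p\ge2$, every linear combination $g$ of characters with $|\gamma|\le s$ satisfies $\|g\|_p\le(pQ)^{s/2}\|g\|_2$, with norms taken under the uniform distribution [23, Chapter 10]. Take $g=\sum_{|\gamma|=s}(\mathbb E_Y\chi_\gamma)\chi_\gamma$ and $p=40r\ln n$. As $Y$ has density at least $e^{-p}$, Hölder's inequality gives
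$$\|g\|_2^2=\mathbb E_Y\,g\le e\|g\|_p\le e(pQ)^{s/2}\|g\|_2 .$$
So $\|g\|_2^2\le e^2(40n^{0.02}\ln n)^s\le n^{0.03s}$. □

The next proof uses the partition of Göös et al. [17] and the general plan of Kothari et al. [20]. Combining Lemma 7 with a random placement of the edges goes back to Gavinsky et al. [16]. Fei et al. [15] use related decompositions for streaming lower bounds. In our setting there are too many Fourier coefficients to bound one at a time. We use (L2) to discard most of them, and the shifts $a$ to bound the others together.

**Proposition 8.** *For all $\mathcal A\subseteq\Xi$ and $\mathcal B\subseteq\Lambda^n$, and for independent uniform $\xi$ and $y$,*
$$\mathbb E\big[\mathbf 1_{\mathcal A}(\xi)\,\mathbf 1_{\mathcal B}(y)\,h(z(\xi,y))\big]\ge-n^{-r/30}.$$

*Proof.* *Step 1: partition into cells.* Write $\xi_v=(\pi(v),a_v)$ and $\rho=n^{-0.9}/Q$. Start with $\mathcal A'=\mathcal A$, and repeat the following while $\mathcal A'$ has density at least $n^{-3r}$. Choose an inclusion-maximal $W\subseteq[n]$ such that some value of $\xi_W$ is taken by at least a fraction $\rho^{|W|}$ of $\mathcal A'$. Such a set exists, because the empty set qualifies. Remove the elements with this value from $\mathcal A'$, and call them a *part* with fixed set $W$.

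Let $w=|W|$. A uniform $\xi$ takes a given value on $W$ with probability at most $Q^{-w}(n-w)!/n!\le(e/(nQ))^w$. So just before the part is removed, $\mathcal A'$ has density at most $(en^{-0.1})^w\le n^{-0.09w}$. We obtain three properties.

(a) Every part has $w\le34r$. The parts with a given value of $w$ have total density at most $n^{-0.09w}$, since they all lie in $\mathcal A'$ when the first of them is chosen.

(b) Every part has density at least $n^{-3r}\rho^w\ge n^{-37r}$.

(c) Within a part, $\pi$ takes prescribed values on a set $I\subseteq[n]\setminus W$ with probability at most $(Q\rho)^{|I|}=n^{-0.9|I|}$. This follows from the maximality of $W$ by summing over $a_I$.

For each part, split $\mathcal B$ according to the values of $y$ on $\pi(W)$. There are at most $Q^w\le n^r$ classes. Discard those of density below $n^{-4r}$. The product of the part with a remaining class is a *cell*. On a cell, $z(\xi,y)$ is constant on $W$. The pairs of $\mathcal A\times\mathcal B$ outside all cells have density at most $2n^{-3r}$, so they contribute at least $-2n^{-r}$ to the expectation.

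*Step 2: Fourier coefficients of a cell.* Fix a cell $\mathcal A_0\times\mathcal B_0$ with fixed set $W$. Let $c(\gamma)$ be the mean of $\chi_\gamma(z(\xi,y))$ on it. Call a set $I$ *attached* if it is disjoint from $W$ and each of its nodes is close to a node of $I\cup W$. Call $\gamma$ attached if its support is. We claim that
$$\sum_{\gamma\text{ attached},\ |\gamma|=s}|c(\gamma)|\le n^{-0.15s},\qquad1\le s\le r. \tag{4}$$

We first count the attached sets $I$ of size $s$. Join the close pairs of $I\cup W$. Every component that avoids $W$ has at least two nodes, so there are at most $s/2$ such components. Choose one node in each. The remaining nodes of $I$ can be listed so that each is close to a node of $W$ or to an earlier node. This leaves at most $35r\,n^{0.01}\le35n^{0.02}$ choices for each of them. Thus there are at most $(s+1)(35n^{1.02})^{s/2}\le n^{0.52s}$ attached sets of size $s$.

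Let $\pi$ be distributed as in a uniform element of $\mathcal A_0$. By (c), every set $J$ of size $s$ satisfies
$$\Pr[\pi^{-1}(J)\text{ is attached}]\le n^{0.52s}\,s!\,n^{-0.9s}\le n^{-0.37s}. \tag{5}$$

Let $q(\gamma)$ be the mean of $\chi_\gamma$ on $\mathcal B_0$. Let $f_\pi(\gamma)$ be its mean on the fiber $\{a:(\pi,a)\in\mathcal A_0\}$. With $(\pi\gamma)_{\pi(v)}:=\gamma_v$, the definition of $z(\xi,y)$ gives
$$c(\gamma)=\mathbb E_\pi[f_\pi(\gamma)\,q(\pi\gamma)].$$
By (5) and Lemma 7,
$$\mathbb E_\pi\sum_{\gamma\text{ attached},\,|\gamma|=s}q(\pi\gamma)^2\le n^{-0.37s}\sum_{|\gamma|=s}q(\gamma)^2\le n^{-0.34s}.$$
By (b), the fiber of $\pi$ has density below $n^{-40r}$ with probability at most $n^{-3r}$. Applying Lemma 7 to the other fibers gives
$$\mathbb E_\pi\sum_{|\gamma|=s}f_\pi(\gamma)^2\le n^{0.03s}+n^{-3r}n^{2r}\le n^{0.04s}.$$
The Cauchy–Schwarz inequality now yields (4).

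*Step 3: the mean of $h$ on a cell.* Let $\zeta$ be the value of $z_W$ on the cell. The mean of $h$ equals $\sum_\gamma c(\gamma)g(\gamma)$, where $\gamma$ ranges over the vectors supported outside $W$ with $|\gamma|\le r$, and
$$g(\gamma):=\sum_{\gamma'\text{ supported in }W,\ |\gamma'|+|\gamma|\le r}\hat\mu(\gamma'+\gamma)\,\chi_{\gamma'}(\zeta).$$
We have $c(0)=1$ and $|g(\gamma)|\le Q^w$. By (L2), $g(\gamma)=0$ unless $\gamma$ is attached. Hence (4) shows that the mean is at least $-2Q^w$. By (a), the cells with $w>r/2$ contribute in total at least
$$-\sum_{w>r/2}2n^{-0.08w}\ge-4n^{-0.04r}.$$

Now let $w\le r/2$. For $|\gamma|\le r/2$, the sum defining $g(\gamma)$ includes every $\gamma'$ supported in $W$. With $I$ the support of $\gamma$, this gives
$$g(\gamma)=Q^w\,\mathbb E_{\mu_{W\cup I}}\big[\mathbf 1[z_W=\zeta]\,\chi_\gamma(z)\big].$$
Since $\mu_{W\cup I}$ is a probability distribution with marginal $\mu_W$, we get $|g(\gamma)|\le g(0)$. By (4), the terms with $|\gamma|\le r/2$ sum to at least $g(0)(1-\sum_{s\ge1}n^{-0.15s})\ge0$. The other terms sum to at least $-2Q^{r/2}n^{-0.075r}\ge-2n^{-0.07r}$.

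Altogether, the expectation is at least $-2n^{-r}-4n^{-0.04r}-2n^{-0.07r}\ge-n^{-r/30}$. □

We can now bound the cut value that a small linear program is able to certify. For an integer $\ell$ with $1\le\ell\le n^{0.005}$, put
$$\epsilon_\ell:=\min\left\{\frac{\ell}{\log n},\ \ \log Q\cdot\sqrt{\frac{\log(\ell\log n)}{\log n}}\right\}.$$

**Theorem 9.** *There is an absolute constant $c_0$ such that the following holds. If the matrix with entries $\operatorname{viol}(z(\xi,y))-\beta$, for $\xi\in\Xi$ and $y\in\Lambda^n$, has nonnegative rank at most $n^{\ell+3}$, then $\beta\le c_0\epsilon_\ell n$.*

*Proof.* We may assume $\beta\ge0$, so all entries are at most $15n$. Let $r=30(\ell+5)\le n^{0.01}$. By Propositions 5 and 6, there is a local system of order $r$ and error $\epsilon=O(\epsilon_\ell)$.

Each term $u(\xi)v(y)$ of a nonnegative factorization satisfies $\max u\cdot\max v\le15n$. Write $u$ and $v$ as integrals of the indicators of their upper level sets. Proposition 8 then gives $\mathbb E[uvh]\ge-15n\cdot n^{-r/30}$. Summing over the terms,
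$$\mathbb E[(\operatorname{viol}(z)-\beta)\,h(z)]\ge-15n^{\ell+4}n^{-(\ell+5)}\ge-1 .$$
The vector $z=z(\xi,y)$ is uniform because $a$ is. By (3) and (L3), the left-hand side is at most $15n\epsilon-\beta$. Thus $\beta\le15n\epsilon+1=O(\epsilon_\ell n)$. □

## 4 Optimality gaps

### 4.1 The Γ-model

Let $G(n,Q)$ be the complete network, directed or undirected, on $V=U\cup\{t\}$. There is one commodity from each node of $U$ to the sink $t$, so $|K|=nQ$. We use the uncertainty set $\mathcal D(\nu,\Gamma)$ with $\Gamma=n$.

**Theorem 10.** *Let $n\in\mathcal N$ be sufficiently large, let $Q$ be a power of two with $2\le Q\le n^{0.01}$, let $\nu\in[0,1]$, and let $\ell$ be an integer with $1\le\ell\le n^{0.005}$. Every formulation $P$ of size at most $n^\ell$ for $G(n,Q)$ and $\mathcal D(\nu,n)$ satisfies*
$$\frac1{\operatorname{gap}(P)}\le\nu+\frac2Q+4c_0\epsilon_\ell .$$

*Proof.* All commodities have the same sink. By the max-flow min-cut theorem, an allocation $x\ge0$ belongs to $X$ if and only if
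$$x(\delta(S))\ge\nu|S|+(1-\nu)\min\{|S|,n\}\qquad\text{for all }S\subseteq U. \tag{6}$$

For $\xi\in\Xi$, define $x^\xi$ as follows. Every link from $U$ to $t$ gets capacity $\nu+2/Q$. Every edge of $G_\xi$ gets capacity $2$, in both directions if the network is directed. All other links get capacity zero.

We check (6). The links to the sink provide $\nu|S|+2|S|/Q$. If $|S|>nQ/2$, this exceeds $\nu|S|+n$. If $|S|\le nQ/2$, the edges of $G_\xi$ provide at least a further $|S|$, by Lemma 3. Hence $x^\xi\in X$.

For $S=S_y$, inequality (6) reads $x(\delta(S_y))\ge n$. Let $\alpha=\operatorname{gap}(P)$, which we may assume to be finite. By (1),
$$\alpha x^\xi(\delta(S_y))-n=4\alpha\big(\operatorname{viol}(z(\xi,y))-\beta\big),\qquad\beta:=\frac n4\Big(\frac1\alpha-\nu-\frac2Q\Big).$$
By Lemma 2, this matrix has nonnegative rank at most $n^\ell+|A|+1\le n^{\ell+3}$. Theorem 9 gives $\beta\le c_0\epsilon_\ell n$, which is the claim. □

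**Corollary 11.** *Fix an integer $\ell\ge1$. Let $n\in\mathcal N$ be sufficiently large, and let $Q$ be the power of two with $\log n\le Q<2\log n$. For every $\nu\in[0,1]$, every formulation of size at most $|V|^\ell$ for $G(n,Q)$ and $\mathcal D(\nu,n)$ has gap*
$$\Omega\Big(\min\Big\{\frac1\nu,\ \frac{\log|V|}{\ell}\Big\}\Big),$$
*with an absolute implied constant. On the undirected networks of this family, static and affine routing both have gap $\Theta(\min\{1/\nu,\log|V|\})$.*

*Proof.* We have $|V|^\ell\le n^{2\ell}$, so Theorem 10 gives $1/\operatorname{gap}(P)\le\nu+O(\ell/\log n)$. The static and affine formulations have polynomial size, and every static routing is affine. The last statement therefore follows from Lemma 1. □

When the deviations are a fixed percentage of the nominal demands, we obtain the exact threshold, and it holds for much larger formulations.

**Corollary 12.** *For all $\nu\in(0,1)$ and $\eta>0$ there are constants $Q$ and $c>0$ such that the following holds for all sufficiently large $n\in\mathcal N$. Every formulation of size at most $2^{|V|^c}$ for $G(n,Q)$, directed or undirected, and $\mathcal D(\nu,n)$ has gap at least $1/\nu-\eta$.*

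*Proof.* Choose a power of two $Q\ge2$ with $2/Q\le\eta\nu^2/2$. Then choose $0<c<0.005$ with $4c_0\log Q\cdot\sqrt{2c}\le\eta\nu^2/2$, and let $\ell=\lceil n^c\rceil$. For large $n$ we have $2^{|V|^c}\le n^\ell$ and $\epsilon_\ell\le\log Q\cdot\sqrt{2c}$. By Theorem 10, the gap is at least $1/(\nu+\eta\nu^2)\ge1/\nu-\eta$. □

**Example 1.** The computations in [25] use directed networks and deviations of 40%, that is, $1/\nu=1.4$. Ignoring Γ and routing all peak demands on shortest paths costs at most $1.4\,opt_{dyn}$. By Corollary 12, a guarantee of $1.39\,opt_{dyn}$ for all networks, budgets and costs requires $2^{|V|^{\Omega(1)}}$ inequalities. In particular, affine routing has worst-case gap exactly $1.4$ in this model. The same holds after any polynomial-size lifting of the uncertainty set that is chosen independently of the costs.

### 4.2 The hose model and graph bisection

In the *single-commodity hose model* with unit bounds, an undirected network must carry every vector of supplies and demands in $[-1,1]^V$ that sums to zero. By the max-flow min-cut theorem, the feasible allocations are
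$$X=\{x\ge0:\ x(\delta(S))\ge\min\{|S|,|V\setminus S|\}\text{ for all }S\subseteq V\}.$$
Formulations and gaps are defined as before, and Lemma 2 applies unchanged.

Requiring $x$ to route $2/|V|$ units between all pairs of nodes simultaneously gives a formulation of polynomial size. By the flow-cut theorem of Leighton and Rao [21], its gap is $O(\log|V|)$. This order cannot be improved.

**Theorem 13.** *Let $n\in\mathcal N$ be sufficiently large and let $\ell$ be an integer with $1\le\ell\le n^{0.005}$. Every formulation of size at most $n^\ell$ for the single-commodity hose model on the complete graph with $2n$ nodes has gap at least $\log n/(4c_0\ell)$.*

*Proof.* Take $Q=2$ and $V=U$. Let $x^\xi$ give capacity $2$ to the edges of $G_\xi$ and zero to all others. By Lemma 3, $x^\xi\in X$. For a formulation with finite gap $\alpha$, equation (1) gives
$$\alpha x^\xi(\delta(S_y))-n=4\alpha\Big(\operatorname{viol}(z(\xi,y))-\frac n{4\alpha}\Big).$$
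Lemma 2 and Theorem 9 yield $1/(4\alpha)\le c_0\ell/\log n$. □

**Remark 1.** Linearity is essential in Theorem 13. Consider the allocations that route some demand matrix whose Laplacian has second smallest eigenvalue at least $2$. They lie in $X$ and have a semidefinite description of polynomial size. By the expander flow theorem of Arora et al. [2], every $x\in X$ routes a demand matrix for which this eigenvalue is $\Omega(1/\sqrt{\log|V|})$. So this semidefinite formulation has gap $O(\sqrt{\log|V|})$.

Exchanging the roles of points and inequalities gives a bound for minimum bisection.

**Corollary 14.** *Let $n$ and $\ell$ be as in Theorem 13. Let $P$ be the projection of a polyhedron with at most $n^\ell$ inequalities. Suppose that $P$ contains the edge incidence vectors of all bisections of the complete graph on $2n$ nodes. Then there is a 30-regular graph on these nodes in which every bisection has at least $n/2$ edges, while the minimum of the corresponding objective over $P$ is at most $2c_0\ell n/\log n$.*

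*Proof.* Take $Q=2$. By Lemma 3, every bisection of every $G_\xi$ has at least $n/2$ edges. Suppose that $\sum_{e\in G_\xi}p_e\ge2\beta$ holds for all $p\in P$ and all $\xi$. Apply Farkas' lemma to these inequalities, and evaluate them at the bisections given by the sets $S_y$. By (1), the matrix with entries $\operatorname{viol}(z(\xi,y))-\beta$ has nonnegative rank at most $n^\ell+1$. Theorem 9 gives $\beta\le c_0\ell n/\log n$. □

## 5 Concluding Remarks

We have determined how well small linear programs with cost-independent constraints can approximate dynamic routing in the Γ-model. For deviations of a fixed percentage, the threshold is the peak-to-nominal ratio, for directed and undirected networks alike. For arbitrary deviations on undirected networks, polynomial size gives the smaller of this ratio and $\log|V|$, up to a constant factor. Static routing attains both thresholds.

These bounds are asymptotic and concern the worst case. They are consistent with the good performance of affine routing observed in [25], but they show that an explanation of it has to use properties of the instances beyond the Γ-model and the size of the deviations. They do not apply to methods that generate constraints or refine a partition after seeing the costs.

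Three questions remain open. We do not know the right dependence of the gap on $\ell$ for formulations of size $|V|^\ell$. For directed networks with $1/\nu$ much larger than $\log|V|$, we have no matching upper bound. Finally, Remark 1 suggests asking whether semidefinite formulations can improve on static routing in the general Γ-model.
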